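\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{mathtools,amssymb,amsthm,enumerate}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathop{\mathbb{E}}}
\newcommand{\pr}{\mathop{\mathbb{P}}}
\newcommand{\pE}{\widetilde{\mathbb{E}}}
\newcommand{\pVar}{\widetilde{\mathrm{Var}}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calO}{\mathcal{O}}
\newcommand{\calK}{\mathcal{K}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\fam}{\mathfrak{F}}
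\newcommand{\opt}{\mathsf{opt}}
\newcommand{\eps}{\epsilon}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sign}
\DeclareMathOperator{\slab}{slab}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\re}{Re}
\DeclarePairedDelimiter{\inn}{\langle}{\rangle}

\title{Testable Learning without a Target Distribution and an\\ Approximation Scheme for Subgaussian Projection Pursuit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gollakota, Klivans and Kothari \cite{GKK23} showed that functions of halfspaces can be testably learned with respect to any fixed anticoncentrated distribution with light tails. Their tester has to be told the moments of this distribution, and they asked whether that is necessary.

We show that for subgaussian tails it is not. We give a single tester-learner that accepts \emph{every} anticoncentrated subgaussian distribution on $\R^d$, achieves error $\opt+\eps$ for arbitrary functions of $p$ halfspaces, and runs in time $d^{\poly(p/\eps)}$. For one halfspace it is proper. No logconcavity, isoperimetry, symmetry or product structure is assumed. In particular, the anticoncentration of all one-dimensional marginals of a subgaussian distribution can be verified in polynomial time whenever it holds.

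Both results follow from a polynomial-time approximation scheme for projection pursuit. Given any bounded Lipschitz function $\psi$ and subgaussian data, it finds a unit vector $v$ that maximizes $\E\psi(\inn{x,v})$ up to $\eps$. On arbitrary data it either does the same or rejects. The proof combines a Gaussian coupling that comes from Talagrand's comparison theorem with a new branching algorithm for sum-of-squares relaxations.
\end{abstract}

\section{Introduction}

Efficient agnostic learners rely on assumptions about the marginal distribution of the examples. When these assumptions fail, the learner may return a poor hypothesis, and its user cannot tell, because the optimal error $\opt$ is unknown. The model of \emph{testable learning}, due to Rubinfeld and Vasilyan \cite{RV23}, addresses this by pairing the learner with a tester. If the tester accepts, the hypothesis must have error at most $\opt+\eps$, whatever the distribution. If the marginal equals a prescribed target distribution, the tester must accept.

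Gollakota, Klivans and Kothari \cite{GKK23} gave a general way to build such pairs: compare the low-degree moments of the sample with those of the target, and run polynomial regression. For functions of halfspaces this works for every target whose one-dimensional marginals have light tails and bounded density. But each target needs its own tester. Data from a different distribution with exactly the same good properties will typically be rejected. A user who does not know the moments of her data in advance therefore cannot apply the method, and \cite{GKK23} pose the removal of this requirement as an open question.

The difficulty is computational. A large sample reveals the low-degree moments, and these determine approximately whether every direction is anticoncentrated. Without a reference distribution, however, extracting that information means maximizing a polynomial of large constant degree over the sphere up to a small additive error. Such problems are intractable in general. Earlier algorithms get around this by using further structure, such as rotational symmetry, independent coordinates or a Poincar\'e inequality. We show that subgaussian tails are already enough.

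\subsection{Our results}

We work with the following family of marginals.

\begin{definition}\label{def:family}
A random vector $X\in\R^d$ is \emph{$K$-subgaussian} if $\E\cosh\inn{X,u}\le\exp(K^2\|u\|^2/2)$ for all $u\in\R^d$. For $K,C\ge1$, let $\fam(K,C)$ be the family of all $K$-subgaussian distributions such that $\pr[\inn{X,v}\in T]\le C|T|$ for every unit vector $v$ and every interval $T$.
\end{definition}

Up to a constant factor in $K$, the first condition says that $\pr[|\inn{X,v}|>t]\le2e^{-t^2/K^2}$ for all unit $v$. So $\fam(K,C)$ is the family of \cite{GKK23} with tail parameter $\alpha=1$, the case to which all their examples belong. It is much larger than the family of isotropic strongly logconcave distributions. For instance, with constant $K$ and $C$ it contains the Gaussian conditioned on any event of probability $1/2$, and any subgaussian vector plus independent standard Gaussian noise.

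\begin{theorem}[Universal testable learning; see Theorem~\ref{thm:learn}]\label{thm:learn-intro}
There is a tester-learner for arbitrary functions of $p$ halfspaces over $\R^d$ that has excess error $\eps$, accepts every marginal in $\fam(K,C)$, and has time and sample complexity $d^{\poly(pKC/\eps)}$. For $p=1$ its hypothesis is a halfspace.
\end{theorem}

The algorithm knows nothing about the marginal except the numbers $K$ and $C$. An exponent polynomial in $1/\eps$ is needed even for ordinary agnostic learning of one halfspace under the Gaussian, both for statistical query algorithms \cite{DKPZ21} and under a lattice assumption \cite{DKR23}. Our polynomial is considerably larger than the $\widetilde O(1/\eps^2)$ that \cite{GKK23} obtain for a known target. We also leave open the heavier tails, $\alpha<1$, that they allow (see Section~\ref{sec:discussion}).

\paragraph{Verifying anticoncentration.}
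For a distribution or a sample $D$, write
\[
\slab_\delta(D)=\sup_{\|v\|=1,\ b\in\R}\ \pr_{x\sim D}\big[|\inn{x,v}-b|\le\delta\big].
\]
The main job of our tester is to bound this quantity. Doing so beyond the Gaussian case is a second problem raised in \cite{GKK23}, and it is a familiar bottleneck in robust statistics \cite{KKK19,RY20,BKR+24}.

\begin{theorem}[Anticoncentration can be verified; see Corollary~\ref{cor:anti}]\label{thm:anti-intro}
There is a randomized test with time and sample complexity $d^{\poly(K/(\delta\gamma))}$ that, with high probability, accepts a sample from any $K$-subgaussian $D$ with $\slab_\delta(D)\le\gamma$, and rejects any data set $S$ with $\slab_{\delta/4}(S)>3\gamma$.
\end{theorem}

\paragraph{Projection pursuit.}
Finding the heaviest slab and finding the best halfspace are both instances of \emph{projection pursuit} \cite{FT74}, the search for a direction that maximizes a given statistic of the projected data. Our main theorem solves this problem for every bounded Lipschitz statistic. It needs no anticoncentration.

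\begin{theorem}[Certified projection pursuit; see Theorem~\ref{thm:pursuit}]\label{thm:pursuit-intro}
Let $\psi_{+1},\psi_{-1}:\R\to[0,1]$ be $L$-Lipschitz. There is an algorithm that takes a set $S$ of $d^{\poly(KL/\eps)}$ labeled points, runs in time $d^{\poly(KL/\eps)}$, and with high probability either rejects or outputs a unit vector $\hat v$ with
\[
\E_{(x,y)\sim S}\psi_y(\inn{x,\hat v})\ \ge\ \max_{\|v\|=1}\ \E_{(x,y)\sim S}\psi_y(\inn{x,v})-\eps .
\]
If $S$ is drawn from a distribution with $K$-subgaussian marginal, then with high probability it does not reject.
\end{theorem}

We now describe the proof.

\paragraph{A formula for subgaussian moments.}
After scaling by a constant, a centered subgaussian vector $X$ can be completed to a standard Gaussian $G$ by adding a martingale of bounded volatility. This rests on Talagrand's comparison theorem, in a form developed by van Handel \cite{vH25} and by Hua, Song and Tudose \cite{HST26}. We use it to obtain the identity
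\[
e^{\inn{X,u}}=\E\big[e^{\inn{G,u}-\|u\|^2/2}\cdot e^{u^\top\Sigma u/2}\ \big|\ X\big],
\]
where $0\preceq\Sigma\preceq I$ is a random matrix (Theorem~\ref{thm:coupling}). Thus every moment of $X$ is built from two kinds of pieces: bounded quadratic forms, and Hermite coefficients of bounded matrix-valued functions. The algorithm never computes $G$ or $\Sigma$. They appear only in the analysis.

\paragraph{Flat pseudo-expectations.}
We relax projection pursuit to a sum-of-squares program whose degree does not depend on $d$. Call a solution \emph{flat} around a center $a$ if it satisfies two conditions, one for each kind of piece. First, all bounded quadratic forms in $v$ have small variance. Second, all matrix-valued forms of degree $j\ge 1$ in $v-a$ that obey Bessel's inequality contribute at most $\eta^j$. The formula above then shows that a flat solution can be rounded by sampling from a Gaussian (Theorem~\ref{thm:round}). The geometric decay in $j$ matters here. Our formula is a deconvolution, and a bound of $\eta$ for every $j$ would cost an extra exponential.

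\paragraph{Finding a flat solution.}
An optimal solution of the relaxation need not be flat. We show that for \emph{any} polynomial objective, a flat solution as good as the true optimum can be found in polynomial time (Theorem~\ref{thm:flatten}). To enforce the first condition, we take the solution of maximum von Neumann entropy and branch on the value of a quadratic form with large variance. The entropy drops by a constant in every branch, so the tree has constant arity and depth $O(\log d)$.

The second condition is convex. If it cannot be met, duality gives a matrix-valued form that is large at $v^*-a$, where $v^*$ is the true optimum. We list-decode this form to obtain polynomially many directions, one of which leads from $a$ towards $v^*$. The center can move in this way only a constant number of times. Since none of this uses any property of the data, the resulting tester is sound on all inputs.

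\subsection{Related work}

Testable learning with error $\opt+\eps$ and a known target has been extended to polynomial threshold functions \cite{STW24,PTF27} and sharpened for functions of halfspaces \cite{KSV26,DIKM26}. Testers that accept a whole family of marginals were introduced, and named \emph{universal}, by Gollakota, Klivans, Stavropoulos and Vasilyan \cite{GKSV23}. They obtain error $O(\opt)+\eps$ for a single halfspace in fully polynomial time, for marginals that satisfy a Poincar\'e inequality as well as concentration and anticoncentration. With the proof of the KLS conjecture \cite{BKL26}, this covers isotropic logconcave marginals; see also \cite{DKM26}. Proper agnostic learners for halfspaces are known with error $\opt+\eps$ under the Gaussian \cite{DKK+21} and with error $O(\opt)+\eps$ under logconcave marginals \cite{Zhe26}. To our knowledge, proper learning with error $\opt+\eps$ over $\fam(K,C)$ is new even without a tester.

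Sum-of-squares certificates of anticoncentration were found for spherically symmetric distributions in \cite{KKK19,RY20}. Bakshi, Kothari, Rajendran, Tulsiani and Vijayaraghavan \cite{BKR+24} gave certificates of quasipolynomial size for a class that includes bounded product distributions and uniform distributions on $\ell_p$ balls. Without distributional assumptions, detecting a subspace that contains many data points is hard under the small-set expansion hypothesis \cite{HM13a}.

The work closest to ours is that of Diakonikolas, Hopkins, Pensia and Tiegel \cite{DHPT25}, who brought Talagrand's theorem into algorithmic statistics. They showed that the $k$th moments of any subgaussian distribution can be certified up to a factor of $2^{O(k)}$. This controls tails. It does not control the mass of a slab, which is expressed by an alternating sum of moments with heavy cancellation. Their theorem follows from our formula in a few lines (Corollary~\ref{cor:moments}).

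Our search algorithm borrows several ideas. Entropy is used as a potential in global correlation rounding \cite{BRS11} and in quantum de Finetti theorems \cite{BCY11,BH13}, where a range of $\log d$ leads to running time $d^{O(\log d)}$. Contraction with Gaussian vectors is a standard step in tensor decomposition \cite{BKS15,MSS16}. The change of measure in our list decoder is the one in the usual proof of the dual Sudakov inequality \cite[\S3.3]{LT91}.

\section{Preliminaries}

\subsection{Notation and conventions}

We assume $d\ge2$. We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_{\tr}$ for the trace norm. A sample $S$ is identified with its empirical distribution. For even $k$ we let $e_k(t)=\sum_{l<k}t^l/l!$, so that
\begin{equation}\label{eq:taylor}
|e^{it}-e_k(it)|\le t^k/k!\qquad\text{for all }t\in\R .
\end{equation}
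The normalized Hermite tensors $H_j(g)$, which are symmetric tensors of order $j$, are defined by
\begin{equation}\label{eq:hermite}
e^{\inn{g,u}-\|u\|^2/2}=\sum_{j\ge0}\frac{\inn{H_j(g),u^{\otimes j}}}{\sqrt{j!}} .
\end{equation}
If $G\sim\calN(0,I)$, then $\E\inn{H_j(G),T}^2\le\|T\|_F^2$ for every tensor $T$. Hence every real random variable $f$ satisfies Bessel's inequality, $\|\E[fH_j(G)]\|_F^2\le\E f^2$.

We count arithmetic operations on real numbers. As is customary, we treat eigendecompositions and convex programs over bounded sets as exactly solvable in polynomial time; see Remark~\ref{rem:precision}.

\subsection{Learning models}

For a distribution $\calD$ on $\R^d\times\{\pm1\}$ and a class $\calC$, let $\mathrm{err}_\calD(h)=\pr_\calD[h(x)\ne y]$ and $\opt=\inf_{f\in\calC}\mathrm{err}_\calD(f)$. A halfspace is a constant or a function $\sgn(\inn{x,v}-b)$ with $\|v\|=1$.

\begin{definition}[Universal testable learning \cite{RV23,GKSV23}]
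An algorithm testably learns $\calC$ with respect to a family $\fam$ of marginals, up to excess error $\eps$, if on a sample from any $\calD$ it either rejects or outputs a hypothesis $h$, and the following hold.
\begin{itemize}
\item (Soundness.) The probability that it outputs $h$ with $\mathrm{err}_\calD(h)>\opt+\eps$ is at most $0.01$.
\item (Completeness.) If the marginal of $\calD$ lies in $\fam$, it rejects with probability at most $0.01$.
\end{itemize}
\end{definition}

\subsection{Pseudo-expectations}

Let $k\ge2$ be even. A \emph{pseudo-expectation} of degree $4k$ is a linear functional $\pE$ on polynomials of degree at most $4k$ in $v\in\R^d$ such that $\pE1=1$, $\pE q^2\ge0$ and $\pE[q\cdot(\|v\|^2-1)]=0$ whenever the degrees permit. These functionals form a compact convex set, defined by semidefinite constraints of size $d^{O(k)}$, which contains the evaluation at each unit vector. Every monomial of degree at most $k$ has pseudo-expectation in $[-1,1]$. We put $\pVar(q)=\pE q^2-(\pE q)^2$.

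Throughout, $a$ denotes a \emph{center} in $\R^d$ with $\|a\|\le1$, and
\[
z=(1,v)/\sqrt2\in\R^{d+1},\qquad u=v-a .
\]
Then $\|z\|=1$ on the sphere. Also $u=\Lambda z$, where $\Lambda=\sqrt2\,(-a\mid I)$ has norm at most $2$. Call a polynomial $w$ a \emph{bounded form} if it agrees on the sphere with $z^\top Az$ for some $0\preceq A\preceq I$ and has degree at most $2$. If $0\preceq\Sigma\preceq I$, then $u^\top\Sigma u/4$ and $1-u^\top\Sigma u/4$ are bounded forms.

\begin{fact}\label{fact:uni}
Let $q$ be a univariate polynomial of degree at most $k$.
\begin{enumerate}[(a)]
\item If $q\ge0$ on $\R$ and $t$ is an affine function of $v$, then $\pE q(t)\ge0$.
\item If $q\ge0$ on $[0,1]$, $w$ is a bounded form and $s$ has degree at most $k$, then $\pE[s^2q(w)]\ge0$.
\end{enumerate}
\end{fact}

Indeed, in (a) the polynomial $q$ is a sum of squares. In (b), the Markov--Luk\'acs theorem writes $q(w)$ as $q_0^2+w(1-w)q_1^2$ or $wq_0^2+(1-w)q_1^2$ without raising the degree, and both $w$ and $1-w$ are sums of squares of affine functions on the sphere.

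\subsection{Three tools}

\begin{theorem}[Talagrand \cite{Tal87}; see {\cite[\S8.6]{Ver18}}]\label{thm:tal}
There is a constant $C_T\ge1$ with the following property. If $Y\in\R^n$ satisfies $\E e^{\inn{Y,u}}\le e^{K^2\|u\|^2/2}$ for all $u$, and $G\sim\calN(0,I_n)$, then every finite $T\subset\R^n$ satisfies $\E\max_{t\in T}\inn{Y,t}\le C_TK\,\E\max_{t\in T}\inn{G,t}$.
\end{theorem}

\begin{theorem}[Caffarelli \cite{Caf00}]\label{thm:caf}
A probability measure with a logconcave density relative to $\calN(0,I)$ is the image of $\calN(0,I)$ under a $1$-Lipschitz map.
\end{theorem}

\begin{theorem}[Naor, Regev and Vidick \cite{NRV14}]\label{thm:nrv}
There are a constant $C_G\ge1$ and a polynomial-time algorithm that, given a bilinear form $Q$ on real $n\times n$ matrices, finds orthogonal matrices $U,V$ such that $Q(U,V)$ is at least $1/C_G$ times the maximum of $Q$ over pairs of orthogonal matrices.
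\end{theorem}

\section{A Gaussian coupling for subgaussian vectors}

Our starting point is the following lemma. It combines the convex-order comparison of \cite{vH25} with the maximum-entropy coupling of \cite{HST26}, and we claim no novelty for it. Appendix~\ref{app:coupling} gives a full proof from Theorems~\ref{thm:tal} and~\ref{thm:caf}. From now on $c_0=1/(2C_T)$.

\begin{lemma}\label{lem:maps}
Let $X$ be symmetric, finitely supported and $c_0$-subgaussian, and let $Z\sim\calN(0,I)$ be independent of $X$. There are $1$-Lipschitz maps $\varphi_x:\R^d\to\R^d$, one for each $x$ in the support of $X$, such that $\E\varphi_x(Z)=x$ and $\varphi_X(Z)\sim\calN(0,I)$.
\end{lemma}

We turn this into a formula for the moments by a martingale embedding, a technique also used in \cite{EMZ20}. The variable $\theta$ below will later carry the labels.

\begin{theorem}\label{thm:coupling}
Let $X$ be as in Lemma~\ref{lem:maps}, and let $\theta$ be any random variable on the same space. On an extension of this space there are $G\sim\calN(0,I)$ and a random matrix $0\preceq\Sigma\preceq I$ such that:
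\begin{enumerate}[(a)]
\item for all $u\in\R^d$, $\ e^{\inn{X,u}}=\E\big[\exp\big(\inn{G,u}-\tfrac12\|u\|^2+\tfrac12u^\top\Sigma u\big)\ \big|\ X,\theta\big]$;
\item for every symmetric matrix $M$, $\ \E|X^\top MX-\tr(\Sigma M)|\le4\|M\|_F$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $(B_t)$ be a Brownian motion in $\R^d$ independent of $(X,\theta)$. Put $G=\varphi_X(B_1)$ and $X_t=\E[G\mid X,\theta,(B_s)_{s\le t}]$. This is a martingale with $X_0=X$ and $X_1=G$. We have $X_t=\varphi_{X,t}(B_t)$, where $\varphi_{x,t}$ is the convolution of $\varphi_x$ with $\calN(0,(1-t)I)$ and so is $1$-Lipschitz. By It\^o's formula, $dX_t=\Gamma_t\,dB_t$, where the Jacobian $\Gamma_t=\nabla\varphi_{X,t}(B_t)$ has norm at most $1$. Define
\[
\Sigma=I-\int_0^1\Gamma_t\Gamma_t^\top\,dt .
\]
Since $\Gamma_t$ is bounded, $\exp\big(\inn{X_t,u}-\frac12\int_0^t\|\Gamma_s^\top u\|^2ds\big)$ is a martingale. Comparing times $0$ and $1$ gives (a).

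For (b), It\^o's formula applied to $X_t^\top MX_t$ gives
\[
X^\top MX-\tr(\Sigma M)=(G^\top MG-\tr M)-2\int_0^1X_t^\top M\Gamma_t\,dB_t .
\]
The first term on the right has $L^2$ norm $\sqrt2\|M\|_F$. The integral has $L^2$ norm at most $\|M\|_F$, because $\E\|MX_t\|^2\le\E\|MG\|^2=\|M\|_F^2$.
\end{proof}

We use part (a) as follows. After replacing $u$ by $\lambda u$, both sides are entire functions of $\lambda$. Comparing coefficients of $\lambda^l$ gives an identity between polynomials of degree $l$ in $u$. We may then substitute $u=v-a$ and apply a pseudo-expectation.

The assumption of finite support is harmless. Given any symmetric subgaussian $X$, take its conditional expectations with respect to finer and finer finite symmetric partitions of $\R^d$. These are symmetric and finitely supported, they have the same subgaussian bound by Jensen's inequality, and they converge to $X$ in every $L^q$ with $q<\infty$. All inequalities that we derive from Theorem~\ref{thm:coupling} pass to this limit.

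As a first application we recover a version of the main theorem of \cite{DHPT25}.

\begin{corollary}\label{cor:moments}
Let $X$ be $K$-subgaussian, let $\sigma=K/c_0$, and let $k$ be even. For every center $a$ and every pseudo-expectation of degree $4k$,
\[
\pE\,\E\inn{X,v-a}^k\le(8\sigma^2k)^{k/2}.
\]
If $k\ge240\sigma^2$, the right side is at most $2^{-k}k!$.
\end{corollary}

\begin{proof}
Multiplying $X$ by a random sign, rescaling and approximating, we may assume that $\sigma=1$ and that Theorem~\ref{thm:coupling} applies. Let $Z,Z'$ be independent standard normal variables. The coefficient of $\lambda^k$ in part (a) gives
\[
\E\inn{X,u}^k=\sum_{r\le k/2}(-1)^r\binom{k}{2r}\E[Z^{2r}]\ \E\Big[\inn{G,u}^{k-2r}\big(u^\top(I-\Sigma)u\big)^r\Big].
\]
By Fact~\ref{fact:uni}(b), the pseudo-expectation of the last factor lies between $0$ and
\[
4^r\,\pE\,\E\inn{G,u}^{k-2r}=4^r\,\E[Z^{k-2r}]\ \pE\|u\|^{k-2r}\le2^k\,\E[Z^{k-2r}].
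\]
So the total is at most $2^k\E(Z+Z')^k\le(8k)^{k/2}$. The last claim follows from $k!\ge(k/e)^k$ and $32e^2<240$.
\end{proof}

\section{Rounding flat pseudo-expectations}

Let $N=(d+1)^k$. For $j\ge1$, let $\calO_j$ be the set of families $O=(O_\alpha)_{\alpha\in[d]^j}$ of real symmetric $N\times N$ matrices with $\sum_\alpha O_\alpha^2\preceq I$. This set is compact, convex and symmetric, and by Schur complements it is defined by a semidefinite constraint. For $O\in\calO_j$ and $u_1,\dots,u_j\in\R^d$ we write
\[
O(u_1,\dots,u_j)=\sum_\alpha(u_1)_{\alpha_1}\cdots(u_j)_{\alpha_j}O_\alpha,\qquad O(u)=O(u,\dots,u).
\]

\begin{definition}[Flatness]\label{def:flat}
A pseudo-expectation of degree $4k$ is \emph{$\eta$-flat around $a$} if
\begin{enumerate}[(F1)]
\item $\pVar(z^\top Az)\le\eta^2$ for every symmetric matrix $A$ with $\|A\|\le1$, and
\item $\pE\inn{z^{\otimes k},O(v-a)\,z^{\otimes k}}\le\eta^j$ for every $1\le j\le k$ and every $O\in\calO_j$.
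\end{enumerate}
Its \emph{rounding} is the random unit vector $\hat v=v'/\|v'\|$, where $v'\sim\calN(a,M)$ and $M=\pE[(v-a)(v-a)^\top]$. If $v'=0$, we let $\hat v$ be any unit vector.
\end{definition}

Taking each $O_\alpha$ to be a multiple of the identity in (F2) shows that
\begin{equation}\label{eq:small}
\|\pE u\|\le\eta\qquad\text{and}\qquad\|M\|_F\le\eta^2 .
\end{equation}

It will be enough to treat trigonometric objectives. For a random pair $(X,\theta)\in\R^d\times\R$, define the objective $F$ and its Taylor polynomial $P$ by
\begin{equation}\label{eq:FP}
F(v)=\E\cos(\inn{X,v}+\theta),\qquad P(v)=\re\E\big[e^{i\theta}e_k(i\inn{X,v})\big].
\end{equation}

\begin{theorem}\label{thm:round}
Let $X$ be $K$-subgaussian with $K\ge1$, and let $\theta$ depend on $X$ in any way. Put $\sigma=K/c_0$, let $k\ge240\sigma^2$ be even, and let $\eta\le1/(2\sigma^2)$. If $\pE$ is $\eta$-flat around $a$ and $\hat v$ is its rounding, then
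\[
\big|\pE P-\E F(\hat v)\big|\le10\sigma^2\eta+3\cdot2^{-k/2}.
\]
\end{theorem}

\begin{proof}
Multiplying the pair $(X,\theta)$ by a random sign changes neither $F$ nor $P$. So we may assume that $X$ is symmetric and, by approximation, finitely supported. Write $X=\sigma Y$, and let $G$ and $\Sigma$ be given by Theorem~\ref{thm:coupling} for $(Y,\theta)$. Put $g=e^{i(\theta+\inn{X,a})}$. This is a function of $(Y,\theta)$ of modulus one.

\emph{Step 1: separating the center.} By \eqref{eq:taylor}, for all real $s$ and $t$,
\[
|e_k(i(s+t))-e^{is}e_k(it)|\le\big((s+t)^k+t^k\big)/k! .
\]
Fix $s=\inn{X,a}$. Multiplying the difference by $\pm e^{i\theta}$ and taking real parts gives two polynomial inequalities in $t$, to which we apply Fact~\ref{fact:uni}(a) with $t=\inn{X,u}$. By Corollary~\ref{cor:moments} with centers $0$ and $a$,
\begin{equation}\label{eq:step1}
|\pE P-\re Q|\le2\cdot2^{-k},\qquad\text{where }Q=\pE\,\E\big[g\,e_k(i\sigma\inn{Y,u})\big].
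\end{equation}

\emph{Step 2: expanding.} Let $w=1-u^\top\Sigma u/4$, a random bounded form. Theorem~\ref{thm:coupling}(a) reads
\[
e^{\lambda\inn{Y,u}}=\E\Big[e^{\lambda\inn{G,u}-\lambda^2\|u\|^2/2}\cdot e^{-2\lambda^2w}\cdot e^{2\lambda^2}\ \Big|\ Y,\theta\Big].
\]
Expand the three factors in $\lambda$, using \eqref{eq:hermite} for the first. Keep the terms of degree less than $k$, and set $\lambda=i\sigma$. This gives
\begin{equation}\label{eq:expand}
Q=\sum_{j+2r+2l<k}\frac{(i\sigma)^j}{\sqrt{j!}}\,\frac{(2\sigma^2)^r}{r!}\,\frac{(-2\sigma^2)^l}{l!}\ c_{j,r},\qquad c_{j,r}=\E\Big[g\ \pE\big[\inn{H_j(G),u^{\otimes j}}\,w^r\big]\Big].
\end{equation}

We claim that $|c_{j,r}|\le\eta^j$ for all $0\le j,r\le k$. For $j=0$ this follows from Fact~\ref{fact:uni}(b). For $j\ge1$, write $w=z^\top Az$ on the sphere, with $A=I-\Lambda^\top\Sigma\Lambda/4$. Choose $\omega\in\mathbb{C}$ with $|\omega|=1$ and $\omega c_{j,r}=|c_{j,r}|$, and put
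\[
W=\re(\omega g)\,A^{\otimes r}\otimes I^{\otimes(k-r)},\qquad O_\alpha=\E[H_j(G)_\alpha\,W].
\]
The random matrix $W$ is symmetric with $\|W\|\le1$, and $|c_{j,r}|=\pE\inn{z^{\otimes k},O(u)z^{\otimes k}}$. For a unit vector $y\in\R^N$, Bessel's inequality in each coordinate of $Wy$ gives $\sum_\alpha\|O_\alpha y\|^2\le\E\|Wy\|^2\le1$. Thus $O\in\calO_j$, and (F2) proves the claim.

Now extend the sum in \eqref{eq:expand} to all $j,r\le k$ and all $l\ge0$. Each new term has $j+2r+2l\ge k$. So the new terms have total absolute value at most
\[
2^{-k}\sum_{j,r,l\ge0}\frac{(2\sigma)^j}{\sqrt{j!}}\,\frac{(8\sigma^2)^r}{r!}\,\frac{(8\sigma^2)^l}{l!}\le\sqrt2\cdot2^{-k}e^{20\sigma^2}\le\sqrt2\cdot2^{-k/2}.
\]
Here we used $\sum_jx^j/\sqrt{j!}\le\sqrt2e^{x^2}$, which follows from Cauchy--Schwarz. Summing over $l$, the extended sum equals
\[
\sum_{j,r\le k}\frac{(i\sigma)^j}{\sqrt{j!}}\,\pi_r\,c_{j,r},\qquad\text{where }\pi_r=e^{-2\sigma^2}\frac{(2\sigma^2)^r}{r!}.
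\]
The $\pi_r$ are Poisson probabilities, so the terms with $j\ge1$ contribute at most $\sum_{j\ge1}(\sigma\eta)^j\le2\sigma\eta$. Writing $f(t)=\sum_{r\le k}\pi_rt^r$, we obtain
\begin{equation}\label{eq:step2}
\big|Q-\E[g\ \pE f(w)]\big|\le2\sigma\eta+\sqrt2\cdot2^{-k/2}.
\end{equation}

\emph{Step 3: the main term.} Let $\bar w=\pE w=1-\tr(\Sigma M)/4\in[0,1]$. On $[0,1]$ we have $0\le f''\le4\sigma^4$, and hence
\[
|f(t)-f(\bar w)-f'(\bar w)(t-\bar w)|\le2\sigma^4(t-\bar w)^2 .
\]
By Fact~\ref{fact:uni}(b) and (F1), $|\pE f(w)-f(\bar w)|\le2\sigma^4\eta^2$. Next, $f(\bar w)$ differs from $e^{-2\sigma^2(1-\bar w)}=e^{-\sigma^2\tr(\Sigma M)/2}$ by at most $\sum_{r>k}\pi_r\le2^{-k}e^{2\sigma^2}\le2^{-k/2}$. Finally, by Theorem~\ref{thm:coupling}(b) and \eqref{eq:small}, replacing $\tr(\Sigma M)$ by $Y^\top MY$ changes this exponential by at most $2\sigma^2\eta^2$ in expectation. Therefore
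\begin{equation}\label{eq:step3}
\Big|\E[g\ \pE f(w)]-\E\big[g\,e^{-X^\top MX/2}\big]\Big|\le2\sigma^4\eta^2+2\sigma^2\eta^2+2^{-k/2}.
\end{equation}
By the formula for the Gaussian characteristic function, $\re\E[g\,e^{-X^\top MX/2}]=\E F(v')$ for $v'\sim\calN(a,M)$.

\emph{Step 4: normalizing.} Write $v'=a+\zeta$ with $\zeta\sim\calN(0,M)$. Since $1=\pE\|a+u\|^2=\|a\|^2+2\inn{a,\pE u}+\tr M$, we have
\[
\|v'\|^2-1=2\inn{a,\zeta}-2\inn{a,\pE u}+(\|\zeta\|^2-\tr M).
\]
By \eqref{eq:small}, $\E\|\hat v-v'\|\le\E|\|v'\|^2-1|\le2\eta+2\eta+\sqrt2\eta^2\le6\eta$. The function $F$ is $K$-Lipschitz because $\E XX^\top\preceq K^2I$. So $|\E F(\hat v)-\E F(v')|\le6K\eta$. Adding this to \eqref{eq:step1}, \eqref{eq:step2} and \eqref{eq:step3} completes the proof.
\end{proof}

\section{Finding flat pseudo-expectations}

This section involves no distribution. We prove the following statement about an arbitrary polynomial.

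\begin{theorem}\label{thm:flatten}
There is a randomized algorithm that takes a polynomial $P$ of degree at most $k$ on $\R^d$, a number $c$, and $\eta,\beta\in(0,1/2)$, and runs in time $d^{\poly(k/\eta)}\log(1/\beta)$. It either fails, or outputs a center $a$ and a pseudo-expectation with $\pE P\ge c$ that is $\eta$-flat around $a$. If $P(v^*)\ge c$ for some unit vector $v^*$, it fails with probability at most $\beta$.
\end{theorem}

Evaluation at $v^*$ is flat around $v^*$, so a valid output exists. The content of the theorem is that one can be found efficiently, although finding $v^*$ itself may be hard.

\subsection{Branching on quadratic forms}

We first fix the center.

\begin{lemma}\label{lem:branch}
Given $P,c,\eta$ and a center $a$, one can compute in time $d^{\poly(k/\eta)}$ one of the following:
\begin{enumerate}[(i)]
\item a pseudo-expectation with $\pE P\ge c$ that is $\eta$-flat around $a$; or
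\item a list of elements of $\calO_1\cup\dots\cup\calO_k$ such that every unit vector $v$ with $P(v)\ge c$ satisfies $\|O(v-a)\|\ge(\eta/2)^j$ for some $j$ and some $O\in\calO_j$ in the list.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\tau=\eta/\sqrt{2C_G}$. For a pseudo-expectation, define
\[
\Phi(\pE)=\sum_{j=1}^k\eta^{-j}\max_{O\in\calO_j}\pE\inn{z^{\otimes k},O(u)z^{\otimes k}},\qquad\rho(\pE)=\pE\big[(zz^\top)^{\otimes2}\big].
\]
The function $\Phi$ is convex and its summands are nonnegative, so $\Phi\le1$ implies (F2). The matrix $\rho$ is positive semidefinite with trace one. Its entropy $\Ent(\rho)=-\tr(\rho\log\rho)$ is concave and lies in $[0,2\log(d+1)]$.

We grow a tree. Each node carries a set of constraints of the form $\pE(z^\top Az-t)^2\le\tau^2$, and the root carries none. At a given node, let $\calK$ be the set of pseudo-expectations that satisfy its constraints and $\pE P\ge c$. Let $\calK'=\calK\cap\{\Phi\le1\}$.

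If $\calK'$ is empty, the node is a leaf. If in addition $\calK$ is nonempty, the minimax theorem gives $O^{(1)}\in\calO_1,\dots,O^{(k)}\in\calO_k$ such that
\begin{equation}\label{eq:leaf}
\sum_{j=1}^k\eta^{-j}\,\pE\inn{z^{\otimes k},O^{(j)}(u)z^{\otimes k}}>1\qquad\text{for all }\pE\in\calK .
\end{equation}
We find them by solving this bilinear game, which is a convex program of size $d^{O(k)}$, and add them to the list.

If $\calK'$ is nonempty, let $\pE\in\calK'$ maximize $\Ent(\rho(\pE))$. Apply Theorem~\ref{thm:nrv} to the positive semidefinite bilinear form
\[
(U,V)\mapsto\pE[(z^\top Uz)(z^\top Vz)]-\pE[z^\top Uz]\,\pE[z^\top Vz].
\]
Of the two matrices it returns, take the one whose quadratic form has larger pseudo-variance, and let $A$ be its symmetric part. Then $\|A\|\le1$. Every matrix of norm at most one is a convex combination of orthogonal matrices. Together with Cauchy--Schwarz, this gives
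\[
\pVar(z^\top Az)\ge C_G^{-1}\max_{\|A'\|\le1}\pVar(z^\top A'z).
\]
If $\pVar(z^\top Az)\le2\tau^2$, then (F1) holds, and we stop with outcome (i). Otherwise we create one child for each $t\in\tau\mathbb{Z}\cap[-1,1]$. It inherits the constraints of its parent and adds the constraint $\pE(z^\top Az-t)^2\le\tau^2$.

\emph{Size of the tree.} Consider an internal node with maximizer $\pE$, and a child with parameter $t$. Let $\pE'$ belong to the child's set $\calK'$, which is contained in the parent's. Write $\rho=\rho(\pE)$ and $\rho'=\rho(\pE')$. Then
\[
\tr\big((A-tI)^{\otimes2}(\rho-\rho')\big)=\pE(z^\top Az-t)^2-\pE'(z^\top Az-t)^2\ge\pVar(z^\top Az)-\tau^2>\tau^2 .
\]
Since $\|A-tI\|\le2$, we get $\|\rho-\rho'\|_{\tr}\ge\tau^2/4$. Let $\bar\rho=(\rho+\rho')/2$, and let $\mathrm{D}$ denote quantum relative entropy. The quantum Pinsker inequality gives
\[
\Ent(\bar\rho)-\tfrac12\Ent(\rho)-\tfrac12\Ent(\rho')=\tfrac12\mathrm{D}(\rho\,\|\,\bar\rho)+\tfrac12\mathrm{D}(\rho'\,\|\,\bar\rho)\ge\tfrac18\|\rho-\rho'\|_{\tr}^2 .
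\]
By convexity of $\calK'$ and the choice of $\pE$, we have $\Ent(\bar\rho)\le\Ent(\rho)$. It follows that $\Ent(\rho')\le\Ent(\rho)-\tau^4/64$. So the maximum entropy drops by $\tau^4/64$ along every edge between internal nodes. The tree therefore has depth $O(\tau^{-4}\log d)$ and arity at most $3/\tau$, and so it has $d^{\poly(1/\eta)}$ nodes.

\emph{Correctness of the list.} Suppose we never stop with outcome (i), and let $v$ be a unit vector with $P(v)\ge c$. At each internal node, the number $z^\top Az\in[-1,1]$ is within $\tau$ of some grid point $t$. So there is a leaf whose set $\calK$ contains the evaluation at $v$. By \eqref{eq:leaf}, $\sum_j\eta^{-j}\|O^{(j)}(v-a)\|>1$. Hence the $j$th summand is at least $2^{-j}$ for some $j$.
\end{proof}

\subsection{List decoding a matrix-valued form}

Next we show that the vectors at which a given $O\in\calO_j$ is large can be located approximately.

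\begin{lemma}\label{lem:decode}
There is a randomized procedure that takes $O\in\calO_j$, runs in time $\poly(d^j,N)$, and outputs a list of unit vectors with the following property. Let $\zeta\in(0,1)$, and let $u\in\R^d$ satisfy $\|u\|\le2$ and $\|O(u)\|\ge\zeta^j$. Then with probability at least $N^{-O(j/\zeta^2)}$, the list contains a vector $y$ with $\inn{u,y}\ge\zeta/30$.
\end{lemma}

\begin{proof}
Let $n=\lceil\log N\rceil$ and $J=jn$. Define a matrix-valued multilinear map of $J$ vectors by
\[
T(g_1,\dots,g_J)=O(g_1,\dots,g_j)\,O(g_{j+1},\dots,g_{2j})\cdots O(g_{J-j+1},\dots,g_J).
\]
Let $G_1,\dots,G_J$ be independent standard Gaussian vectors, and put
\[
\Psi_t(g_1,\dots,g_t)=\E\|T(g_1,\dots,g_t,G_{t+1},\dots,G_J)\|_F^2 .
\]
Since $\E O(G_1,\dots,G_j)^2=\sum_\alpha O_\alpha^2\preceq I$, we have $\Psi_0\le N$. As a function of its last argument, $\Psi_{t+1}$ is a positive semidefinite quadratic form. Its matrix $B_t=B_t(g_1,\dots,g_t)$ has trace $\Psi_t$. We can compute $B_t$ in time $\poly(d^j,N)$: each later factor of $T$ is averaged out by one application of the map $Y\mapsto\sum_\alpha O_\alpha YO_\alpha$, and the remaining slots of the current factor by a sum over at most $d^j$ indices.

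The procedure draws independent standard Gaussian vectors $g_1,\dots,g_J$. It outputs an orthonormal eigenbasis of each of $B_0,\dots,B_{J-1}$, with both signs.

We first analyze it under a different law, in which $g_t=su+G_t$ with $s=e^3/\zeta$. Since $O(u)$ is symmetric,
\[
\|T(su,\dots,su)\|_F\ge s^J\|O(u)\|^n\ge e^{3J}.
\]
We claim that any linear map $\mathcal L$ into a Euclidean space, and any $b$ with $\mathcal Lb\ne0$, satisfy
\[
\E\log\|\mathcal L(b+G_1)\|\ge\log\|\mathcal Lb\|-2 .
\]
Projecting onto the direction of $\mathcal Lb$ reduces this to $\E\log|1+Z|\ge-2$ for a centered normal variable $Z$ of any variance. The density of such a variable is at most $1/2$ outside $(-1/2,1/2)$. So $\pr[|1+Z|\le x]\le x$ for $x\le1/2$, and $\E\log|1+Z|\ge-\log2-1/2$. This proves the claim.

Applying the claim to one argument of $T$ at a time gives $\E\log\Psi_J\ge2(3J-2J)=2J$. In particular, each $\Psi_t$ is a nonzero polynomial in Gaussian variables, so it is almost surely positive and its logarithm is integrable. Put $x_t=u^\top B_tu/\tr B_t\in[0,4]$. Then
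\[
\E[\Psi_{t+1}\mid g_1,\dots,g_t]=\Psi_t\,(1+s^2x_t),
\]
and Jensen's inequality gives $\E\log\Psi_{t+1}\le\E\log\Psi_t+s^2\E x_t$. Summing over $t$,
\[
s^2\sum_{t<J}\E x_t\ge2J-\log N\ge J .
\]
So some $t$ has $\E x_t\ge s^{-2}$. For this $t$, the event $\mathcal E=\{x_t\ge s^{-2}/2\}$ has probability at least $s^{-2}/8$. Now $x_t$ is a weighted average of $\inn{u,y}^2$ over any orthonormal eigenbasis of $B_t$. Hence on $\mathcal E$ the list contains $y$ with $\inn{u,y}\ge1/(\sqrt2s)\ge\zeta/30$.

Finally we return to the true law. The likelihood ratio of the shifted law has second moment $\exp(Js^2\|u\|^2)\le\exp(4Js^2)$. By Cauchy--Schwarz, the true probability of $\mathcal E$ is at least $(s^{-2}/8)^2\exp(-4Js^2)=N^{-O(j/\zeta^2)}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:flatten}}

Let $\kappa=\eta/60$ and $R=\lceil\kappa^{-2}\rceil+1$. We build sets of centers $\calA_0=\{0\},\calA_1,\dots,\calA_R$ in $R$ rounds. In round $r$ we apply Lemma~\ref{lem:branch} to each $a\in\calA_r$, and we stop as soon as outcome (i) occurs. Otherwise, for each $O$ in the list produced for $a$, we run the procedure of Lemma~\ref{lem:decode} independently $N^{O(k/\eta^2)}$ times. This is enough to make its failure probability at most $1/(2R)$ for $\zeta=\eta/2$ and any fixed $u$. For every vector $y$ produced, we add to $\calA_{r+1}$ the projection of $a+\kappa y$ onto the unit ball. If outcome (i) never occurs, we fail.

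Each round multiplies the number of centers by $d^{\poly(k/\eta)}$, and there are $O(\eta^{-2})$ rounds. So the running time is $d^{\poly(k/\eta)}$.

Suppose that $P(v^*)\ge c$. Let $a$ be the point of $\calA_r$ closest to $v^*$, and suppose that the algorithm does not stop in round $r$. By the two lemmas, with conditional probability at least $1-1/(2R)$ we find $y$ with $\inn{v^*-a,y}\ge\kappa$. In that case
\[
\|v^*-a-\kappa y\|^2\le\|v^*-a\|^2-\kappa^2,
\]
and projecting onto the ball does not increase the distance to $v^*$. The squared distance starts at $1$, so this cannot happen $R$ times. Thus the algorithm fails with probability at most $1/2$. Repeating it $\lceil\log_2(1/\beta)\rceil$ times proves the theorem. \qed

\begin{remark}[Precision]\label{rem:precision}
The step that needs care in finite precision is the test of whether $\calK'$ is empty. Let $V(\pE)$ be the largest violation of a constraint defining $\calK'$, and minimize this convex function to accuracy $\iota\ll\tau^4$. Declare a leaf if the computed value exceeds $2\iota$, in which case \eqref{eq:leaf} holds with a margin. Otherwise maximize the entropy, to accuracy $\iota$, over the strictly feasible set $\{V\le4\iota\}$. These sets are still nested along the tree, and the entropy drop changes by $O(\iota)$. The theorem then holds with $c-4\iota$ and $2\eta$ in its conclusion.
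\end{remark}

\section{Testable learning via projection pursuit}

\subsection{An approximation scheme for projection pursuit}

\begin{theorem}\label{thm:pursuit}
Let $K,L\ge1$ and $\eps,\beta\in(0,1/2)$, and let $\psi_{+1},\psi_{-1}:\R\to[0,1]$ be $L$-Lipschitz. There is a randomized algorithm that takes $m$ points $S\subset\R^d\times\{\pm1\}$, runs in time $m\cdot d^{\poly(KL/\eps)}\log(1/\beta)$, and either rejects or outputs a unit vector $\hat v$. Write $\Psi_S(v)=\E_S\psi_y(\inn{x,v})$.
\begin{enumerate}[(a)]
\item (Soundness.) For every $S$, the probability that it outputs $\hat v$ with $\Psi_S(\hat v)<\max_{\|v\|=1}\Psi_S(v)-\eps$ is at most $\beta$.
\item (Completeness.) If $S$ consists of $m\ge d^{\poly(KL/\eps)}/\beta$ independent draws from a distribution $\calD$ with $K$-subgaussian marginal, it rejects with probability at most $\beta$.
\end{enumerate}
\end{theorem}

\begin{proof}
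We begin by reducing to the form \eqref{eq:FP}. Let $R=4K/\sqrt\eps$. Restrict $\psi_y$ to $[-R,R]$ and extend it by reflection to an $L$-Lipschitz function of period $4R$. For some $n=\poly(KL/\eps)$, the $n$th Fej\'er mean of this function is within $\eps/8$ of it everywhere. The Fej\'er mean takes values in $[0,1]$ and has the form
\[
\tilde\psi_y(t)=\sum_{l=0}^nb_{y,l}\cos(\xi_lt+\theta_{y,l}),\qquad0\le b_{y,l}\le2,\quad0\le\xi_l\le n .
\]
Given $(x,y)$, choose $l$ uniformly from $\{0,\dots,n\}$. With probability $b_{y,l}/2$ set $(X,\theta)=(\xi_lx,\theta_{y,l})$, and otherwise set $(X,\theta)=(0,\pi/2)$. Let $F_S$ and $P_S$ be given by \eqref{eq:FP} when $(x,y)\sim S$, and let $U_S(v)=\E\inn{X,v}^k/k!$. Define $F_\calD,P_\calD,U_\calD$ in the same way. With $B=2(n+1)$ we have $B\,F_S(v)=\E_S\tilde\psi_y(\inn{x,v})$. If $x$ is $K$-subgaussian, then $X$ is $nK$-subgaussian.

Put $\eps'=\eps/(16B)$, $\sigma=nK/c_0$ and $\eta=\eps'/(20\sigma^2)$. Let $k$ be the least even integer with $k\ge240\sigma^2$ and $3\cdot2^{-k/2}\le\eps'/2$. The algorithm is as follows.
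\begin{enumerate}[1.]
\item Reject unless $\E_Sxx^\top\preceq2K^2I$ and $\pE U_S\le\eps'$ for every pseudo-expectation of degree $4k$. The second check is a semidefinite program.
\item For each $c\in\eps'\mathbb{Z}\cap[-2,2]$, run the algorithm of Theorem~\ref{thm:flatten} on $P_S$, $c$ and $\eta$, with failure probability $\beta/3$. Reject if all runs fail. Otherwise keep the largest $c$ whose run succeeds, together with its output $(a,\pE)$.
\item Draw $O(\log(1/\beta)/\eps')$ independent roundings of $\pE$. Output one that satisfies $F_S(\hat v)\ge c-6\eps'$, and reject if there is none.
\end{enumerate}

First we prove soundness. Suppose that Step 1 passes. By \eqref{eq:taylor}, $|F_S-P_S|\le U_S\le\eps'$ on the sphere. By Chebyshev's inequality, $\pr_S[|\inn{x,v}|>R]\le\eps/8$ for every unit $v$, so $|\Psi_S-BF_S|\le\eps/4$ on the sphere. With probability at least $1-\beta/3$, the run for the largest grid point not exceeding $\max P_S$ succeeds, and then $c\ge\max F_S-2\eps'$. Any output is then within $8\eps'$ of optimal for $F_S$. So it is within $8B\eps'+\eps/2=\eps$ of optimal for $\Psi_S$.

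Now we prove completeness. Each coefficient of $P_S$ and $U_S$, and each entry of $\E_Sxx^\top$, is an average of $m$ independent terms of variance at most $(\sigma k)^{O(k)}$. There are $d^{O(k)}$ of them. By Chebyshev's inequality, the following holds with probability at least $1-\beta/3$: the coefficient vectors of $P_S-P_\calD$ and $U_S-U_\calD$ have $\ell_1$ norm at most $\eps'/2$, and $\E_Sxx^\top\preceq2K^2I$. Assume this event.

Corollary~\ref{cor:moments} gives $\pE U_\calD\le2^{-k}\le\eps'/2$ for every pseudo-expectation. So Step 1 passes, and on the sphere
\[
|F_S-F_\calD|\le U_S+|P_S-P_\calD|+U_\calD\le3\eps' .
\]
As above, Step 2 succeeds with probability at least $1-\beta/3$. Its output satisfies $\pE P_\calD\ge c-\eps'$. Theorem~\ref{thm:round} applies to every flat pseudo-expectation, including one that depends on the sample, and it gives $\E F_\calD(\hat v)\ge c-2\eps'$. Since $F_\calD\le1$ and $c\ge-2$, each rounding satisfies $F_\calD(\hat v)\ge c-3\eps'$ with probability at least $\eps'/4$. So Step 3 succeeds with probability at least $1-\beta/3$.
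\end{proof}

\subsection{Verifying anticoncentration}

\begin{corollary}\label{cor:anti}
Let $K\ge1$ and $\delta,\gamma\in(0,1/2)$. There is a randomized test that takes $m$ points $S\subset\R^d$, runs in time $m\cdot d^{\poly(K/(\delta\gamma))}$, and has the following properties.
\begin{enumerate}[(a)]
\item If $\slab_{\delta/4}(S)>3\gamma$, it rejects with probability at least $0.999$.
\item If $S$ consists of $m\ge d^{\poly(K/(\delta\gamma))}$ independent draws from a $K$-subgaussian $D$ with $\slab_\delta(D)\le\gamma$, it accepts with probability at least $0.999$.
\end{enumerate}
\end{corollary}

\begin{proof}
Reject unless $\E_Sxx^\top\preceq2K^2I$. Let $R=1+K\sqrt{2/\gamma}$. For each $b\in\frac\delta2\mathbb{Z}$ with $|b|\le R+1$, let $\psi^b$ be the trapezoid that equals $1$ within distance $\delta/2$ of $b$ and vanishes beyond distance $\delta$. Run the algorithm of Theorem~\ref{thm:pursuit} on $\psi^b$, ignoring labels, with accuracy $\gamma$ and with $\beta$ small enough for a union bound over $b$. Accept if no run rejects and every vector returned has value at most $2\gamma$.

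For (a), suppose that the test accepts and all runs are sound. A slab of half-width $\delta/4$ centered outside $[-R,R]$ has mass at most $\gamma$ by Chebyshev's inequality. Any other such slab lies inside the plateau of some $\psi^b$, so it has mass at most $3\gamma$.

For (b), note that slabs have VC dimension $O(d)$. So with high probability $\slab_\delta(S)\le2\gamma$, and then every direction has value at most $2\gamma$. The remaining checks pass as in Theorem~\ref{thm:pursuit}(b).
\end{proof}

\subsection{The tester-learner}

We need anticoncentration at only one scale. Theorem~\ref{thm:learn-intro} is the case $\delta=\eps/(40pC)$ of the next result.

\begin{theorem}\label{thm:learn}
Let $K,p\ge1$ and $\eps,\delta\in(0,1/2)$. Functions of $p$ halfspaces over $\R^d$ can be testably learned up to excess error $\eps$ with respect to the family of all $K$-subgaussian distributions $D$ with $\slab_\delta(D)\le\eps/(20p)$. The time and sample complexity is $d^{\poly(pK/(\eps\delta))}$. For $p=1$ the hypothesis is a halfspace.
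\end{theorem}

\begin{proof}
Let $\gamma=\eps/(20p)$. Draw a sample $S$ of the stated size and run the test of Corollary~\ref{cor:anti}. Except with probability $0.001$, acceptance implies that $\slab_{\delta/4}(S)\le3\gamma$ and $\E_Sxx^\top\preceq2K^2I$. We assume both from now on.

\emph{One halfspace.} Let $R=1+K\sqrt{2/\gamma}$. Let $\chi(t)$ equal $0$ for $t\le-\delta/8$, equal $1$ for $t\ge\delta/8$, and be linear in between. For each $b\in\frac\delta4\mathbb{Z}$ with $|b|\le R+1$, apply Theorem~\ref{thm:pursuit} to $\psi_y(t)=\chi(y(t-b))$, with accuracy $\gamma$ and with $\beta$ small enough for a union bound. Reject if any run rejects, and otherwise let $\hat v_b$ be the vector returned. Among the two constants and the halfspaces $\sgn(\inn{x,\hat v_b}-b)$, output one with least error on $S$. Completeness follows from Theorem~\ref{thm:pursuit}(b) and Corollary~\ref{cor:anti}(b).

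For soundness, let $f=\sgn(\inn{x,v}-b')$ be any halfspace. If $|b'|>R$, then $f$ agrees with a constant on all but a $\gamma$ fraction of $S$. Otherwise pick a grid point $b$ with $|b-b'|\le\delta/8$. Outside the slab $|\inn{x,v}-b|\le\delta/8$, the value $\psi_y(\inn{x,v})$ is the indicator of $f(x)=y$. So the accuracy of $f$ on $S$ is within $3\gamma$ of $\Psi_S(v)$. In the same way, the accuracy of $\sgn(\inn{x,\hat v_b}-b)$ is within $3\gamma$ of $\Psi_S(\hat v_b)\ge\Psi_S(v)-\gamma$. Hence the output has empirical error at most $\mathrm{err}_S(f)+7\gamma\le\mathrm{err}_S(f)+\eps/2$. Uniform convergence for halfspaces, which holds under every distribution, finishes this case.

\emph{Functions of $p$ halfspaces.} Let $\Xi=C_1p/(\eps\delta)$ for a large constant $C_1$. Let $\sigma=K/c_0$, and let $\ell$ be the least even integer that is at least $240(p\Xi\sigma)^2$. The tester also checks that
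\[
\pE\,\E_S\inn{x,v}^\ell\le2(8\sigma^2\ell)^{\ell/2}
\]
for every pseudo-expectation of degree $4\ell$. This check is complete by Corollary~\ref{cor:moments} and the concentration of empirical moments, as in the proof of Theorem~\ref{thm:pursuit}. The learner is the regression algorithm of \cite{KKMS08}. It finds a polynomial $\hat q$ of degree at most $\ell$ that minimizes $\E_S|y-\hat q(x)|$, and outputs $h=\sgn(\hat q-t)$ for the best threshold $t$. Comparing with a uniformly random $t\in[-1,1]$ shows that for every classifier $f$ and every polynomial $q$ of degree at most $\ell$,
\begin{equation}\label{eq:kkms}
\mathrm{err}_S(h)\le\tfrac12\E_S|y-\hat q(x)|\le\mathrm{err}_S(f)+\tfrac12\E_S|f-q| .
\end{equation}

Fix a function $f$ of $p$ halfspaces. Write $f(x)=g(t)$, where $t=(\inn{x,v_i})_{i\le p}$ for unit vectors $v_i$, and $g:\R^p\to\{\pm1\}$ depends only on the signs of the $t_i-b_i$. Let $Y\in\R^p$ have independent coordinates with density $\phi(s)\propto(\sin(s/4)/s)^4$, and put $\tilde g(t)=\E g(t+Y/\Xi)$. If $|t_i-b_i|>\delta/4$ for all $i$, then by Markov's inequality
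\[
|g(t)-\tilde g(t)|\le2p\,\pr[|Y_1|>\Xi\delta/4]\le\eps/10 .
\]
This condition fails on at most a $3\gamma p$ fraction of $S$.

The Fourier transform of $\phi$ is supported in $[-1,1]$. By Bernstein's inequality, all derivatives of $\phi$ have $L^1$ norm at most $1$. So all partial derivatives of $\tilde g$ of order $\ell$ are bounded by $\Xi^\ell$. Let $q$ be the Taylor polynomial of $\tilde g$ at $0$ of degree $\ell-1$, viewed as a polynomial in $x$. Then
\[
\E_S|\tilde g-q|\le\frac{\Xi^\ell}{\ell!}\,\E_S\Big(\sum_i|t_i|\Big)^\ell\le\frac{(p\Xi)^\ell}{\ell!}\cdot2(8\sigma^2\ell)^{\ell/2}\le2\cdot2^{-\ell}\le\eps/10 .
\]
Altogether $\E_S|f-q|\le6\gamma p+\eps/5=\eps/2$, and \eqref{eq:kkms} gives $\mathrm{err}_S(h)\le\mathrm{err}_S(f)+\eps/4$.

Finally, take $f$ with $\mathrm{err}_\calD(f)\le\opt+\eps/4$. Threshold functions of degree $\ell$ have VC dimension $d^{O(\ell)}$. So with high probability the empirical errors of $h$ and of $f$ are both within $\eps/4$ of their true errors. This gives $\mathrm{err}_\calD(h)\le\opt+\eps$.
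\end{proof}

\section{Discussion}\label{sec:discussion}

\subsection{Heavier tails}

There is evidence that Theorem~\ref{thm:pursuit} does not extend to all subexponential distributions. Let $W$ be a subspace of $n\times n$ matrices, and let $X$ be the projection of $G_1G_2^\top$ onto $W$, where $G_1,G_2$ are independent standard Gaussian vectors. Every one-dimensional marginal of $X$ is subexponential. If $V\in W$ has $\|V\|_F=1$ and singular values $s_i$, then
\[
\E\cos\inn{X,V}=\prod_i(1+s_i^2)^{-1/2}.
\]
This equals $2^{-1/2}$ when $V$ has rank one, and it is smaller by a constant when $V$ is far from rank one. So an approximation scheme for such $X$ would distinguish subspaces that contain a rank-one matrix from subspaces that are far from containing one. This is the best separable state problem, whose complex version has no polynomial-time algorithm under the exponential time hypothesis \cite{HM13b}.

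We do not know what happens for tails $\exp(-t^{1+\alpha})$ with $0<\alpha<1$. This is the part of the question of \cite{GKK23} that remains open.

\subsection{Implications for robust statistics}

Theorem~\ref{thm:anti-intro} shows that for subgaussian data, anticoncentration is a checkable assumption. Our certificate is a tree of semidefinite programs. The known algorithms for list-decodable regression \cite{KKK19,RY20} need a single sum-of-squares proof, which they combine with constraints on the unknown set of inliers, so they do not inherit our guarantee directly. It would be interesting to run the search of Theorem~\ref{thm:flatten} inside those algorithms. It would also be interesting to know whether a universal tester for $\fam(K,C)$ can reach the exponent $\widetilde O(1/\eps^2)$.

\appendix

\section{Proof of Lemma~\ref{lem:maps}}\label{app:coupling}

Let $X=x_i$ with probability $\mu_i>0$, so that $\sum_i\mu_ix_i=0$. Let $G\sim\calN(0,I)$. Consider tuples of affine functions $\ell_i(g)=a_i+\inn{b_i,g}$, and let $\mathcal V$ be the linear space of tuples with $\sum_i\mu_i\ell_i=0$. We first show that on $\mathcal V$,
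\begin{equation}\label{eq:cx}
\sum_i\mu_i\inn{b_i,x_i}\le\tfrac12\,\E\max_i\ell_i(G).
\end{equation}
The argument is the tensorization method of Liu \cite{Liu25}, as used in \cite{vH25}. For large $n$, let
\[
T=\Big\{(b_{i_1},\dots,b_{i_n})\ :\ \sum_{l\le n}a_{i_l}\ge-n^{2/3}\Big\}\subset\R^{dn}.
\]
This set is nonempty because some $a_i$ is nonnegative. Let $\mathbf G=(G_1,\dots,G_n)$ and $\mathbf X=(x_{I_1},\dots,x_{I_n})$ consist of independent copies of $G$ and of $X$. Every $t\in T$ satisfies
\[
\inn{\mathbf G,t}\le\sum_{l\le n}\max_i\ell_i(G_l)+n^{2/3}.
\]
On the other hand, $\sum_i\mu_ia_i=0$, so Chebyshev's inequality shows that $(b_{I_1},\dots,b_{I_n})\in T$ with probability $1-o(1)$. All the inner products $\inn{\mathbf X,(b_{i_1},\dots,b_{i_n})}$ are $O(n)$. Hence
\[
\E\max_{t\in T}\inn{\mathbf X,t}\ge n\sum_i\mu_i\inn{b_i,x_i}-o(n).
\]
The vector $\mathbf X$ satisfies the hypothesis of Theorem~\ref{thm:tal} with $K=c_0=1/(2C_T)$. Applying that theorem, dividing by $n$ and letting $n\to\infty$ proves \eqref{eq:cx}.

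Next consider the smooth convex function
\[
\Theta(\ell)=\E\log\sum_i\mu_ie^{\ell_i(G)}-\sum_i\mu_i\ell_i(x_i).
\]
By \eqref{eq:cx}, on $\mathcal V$ we have
\[
\Theta(\ell)\ge\tfrac12\,\E\max_i\ell_i(G)+\log\min_i\mu_i .
\]
On $\mathcal V$ the function $\max_i\ell_i$ is nonnegative, and it vanishes identically only if $\ell=0$. So $\E\max_i\ell_i(G)$ is continuous, positively homogeneous and positive away from $\ell=0$. It follows that $\Theta$ attains its minimum on $\mathcal V$. Since $X$ and $G$ are centered, adding the same affine function to every $\ell_i$ does not change $\Theta$. This minimum is therefore global.

At the minimizer, put $\pi_i(g)=\mu_ie^{\ell_i(g)}/\sum_j\mu_je^{\ell_j(g)}$. The derivatives of $\Theta$ in $a_i$ and $b_i$ vanish, which says that
\[
\E\pi_i(G)=\mu_i\qquad\text{and}\qquad\E[G\,\pi_i(G)]=\mu_ix_i .
\]
Let $\nu_i$ be the probability measure with density $\pi_i/\mu_i$ relative to $\calN(0,I)$. It has mean $x_i$, and $\sum_i\mu_i\nu_i=\calN(0,I)$. The function $\log\pi_i$ is an affine function minus a convex one, so it is concave. By Theorem~\ref{thm:caf}, $\nu_i$ is the image of $\calN(0,I)$ under a $1$-Lipschitz map, which we take as $\varphi_{x_i}$. \qed

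\end{document}
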